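\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\begin{center}
{\Large Subsample Least Squares with Proportionally Many Covariates:\\[3pt]
Which Treatment Models Allow Any Outcome Variable?}\medskip

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

For multiple treatments $D=0,1,...,J$, least squares on a propensity score residual in the subsample $D=0,d$ needs a treatment model but no outcome model. This paper asks which treatment models allow $\sqrt N$-consistent estimation of a convex average of the effects when the number of covariates is a small fixed fraction of the sample size $N$. The covariates are nonrandom, overlap holds, and the outcome has bounded second moments. When the subsample propensity score is $F(X'\theta)$ for a known distribution function $F$ with a continuous positive density on its support, we give a complete answer. The $\sqrt N$ rate is attainable uniformly over all covariate designs if and only if $F$ is a ratio of two linear functions. For designs made of two-way dummies and $F$ supported on the real line, it is attainable if and only if $F$ is logistic. For any other such $F$, the worst-case error is at least of order $N^{-1/4}$ in every two-way design with bounded group sizes and at most one unit per cell. Under ordered probit, no uniformly consistent estimator exists in a panel with individual and period dummies, whatever the fixed number of periods. All lower bounds apply to every estimator, and hold even when the effect is constant.\bigskip

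\textbf{Running Head}: Treatment models for many covariates.\pagebreak

\section{Introduction}

\qquad Consider a treatment $D=0,1,...,J$ with dummies $D_j\equiv 1[D=j]$, covariates $X$, potential outcomes $Y^j$ and the observed outcome $Y$. When the effects $\mu_j(X)\equiv E(Y^j-Y^0|X)$ are heterogeneous, the ordinary least squares estimator (OLS) of $Y$ on $(D_1,...,D_J,X)$ mixes the effects of different treatments (Goldsmith-Pinkham et al. 2024). Lee (2023) avoids this by regressing $Y$ on the propensity score residual $D_d-E(D_d|X,\ D=0,d)$ in the subsample $D=0,d$, following Robins et al. (1992). The estimand is a convex average of $\mu_d(X)$ for any form of $Y$. The only model needed is for $D$, and Lee adopts ordered probit or multinomial logit (MNL), in place of the linear propensity score behind Angrist (1998).

\qquad The approach is only as credible as its list of covariates, and that list often has dummies for many small groups. Then the dimension $p$ of $X$ is proportional to the sample size $N$. For fixed $p$, every regular parametric treatment model yields a $\sqrt N$-consistent estimator. \textit{The goal of this paper is to find which treatment models still do so when $p$ is proportional to $N$, allowing any estimator and any convex average of the effects.}

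\qquad We treat the covariates as fixed, and assume overlap and bounded second moments. Let the subsample propensity score be $F(X'\theta)$, where the known distribution function $F$ has a continuous positive density on its support. We find the following.

\qquad First, the $\sqrt N$ rate is attainable uniformly over all designs with $p\le\kappa N$, for some $\kappa>0$, \textit{if and only if $F$ is a ratio of two linear functions}. Logit and probit fail, and for them even uniform consistency is impossible.

\qquad Second, if the covariates are two sets of group dummies and $F$ is supported on the real line, then the $\sqrt N$ rate is attainable \textit{if and only if $F$ is logistic}. For any other such $F$, the worst-case error is at least of order $N^{-1/4}$ in \textit{every} two-way design with bounded group sizes and at most one unit per cell.

\qquad Third, turning to models for all $J+1$ categories, linear propensity scores allow the $\sqrt N$ rate in all designs, MNL allows it with dummies but not in all designs, and ordered probit does not allow even uniform consistency in a short panel with individual and period dummies.\bigskip

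\qquad For linear regression, Cattaneo et al. (2018) allow $p$ proportional to $N$. For two-step estimators, Cattaneo et al. (2019) allow $p$ of order $N^{1/2}$. With a logistic propensity score and no outcome model, Su et al. (2023) and Lin et al. (2024) reach nearly $N^{2/3}$, and Su et al. ask in which regimes $\sqrt N$-consistency is possible or impossible. Celentano and Wainwright (2023) treat the proportional regime with normal covariates and a linear outcome model. The lower bounds of Zeng et al. (2024) for many discrete cells concern the unweighted average effect, and do not apply to a constant effect. Our lower bounds hold for a constant effect, so no choice of weights escapes them.

\qquad The closest characterization we know is Chamberlain (2010): in a two-period binary response model with individual effects, only logistic errors give positive information on the slope. With three or more periods, other distributions also yield identifying moment conditions (Davezies et al. 2023). In our problem the discrete response is the treatment, the parameter of interest is its effect, and the groups may have any fixed size. The search for functions of the responses with mean zero at all values of the incidental parameters is the functional differencing of Bonhomme (2012). Our new step is to show that, with two-way dummies, a useful function of this kind forces $F$ to obey a rational addition law.

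\qquad In the remainder of this paper, Section 2 states the two characterizations. Section 3 presents the estimators, and then examines ordinal and multinomial treatments. Section 4 gives an exact numerical illustration, and Section 5 concludes. All proofs are in the appendix.

\section{Treatment Models Allowing Many Covariates}

\qquad The units $i=1,...,N$ are independent. The `design' $X_1,...,X_N\in\mathbb R^p$ is nonrandom and known. Fix $d\ge1$, and assume throughout that
\begin{equation}
D_{ji}\amalg Y_i^j\quad\text{and}\quad E\{(Y_i^j)^2\}\le1\qquad\text{for }j=0,d. \tag{2.1}
\end{equation}
The outcome distributions may depend on $X_i$ in any way. Write $\mu_i\equiv E(Y_i^d-Y_i^0)$. The \textit{error} of a (possibly randomized) estimator $\hat\beta$ is
\begin{equation*}
Err(\hat\beta)\equiv\text{the distance from }\hat\beta\text{ to }[\min_i\mu_i,\ \max_i\mu_i].
\end{equation*}
Thus any convex average of the effects is an acceptable target, and the error is $|\hat\beta-\beta|$ when the effect is a constant $\beta$. We use two terms.

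\qquad An estimator is \textit{root-$N$} over a class of designs if
\begin{equation*}
\lim_{C\to\infty}\ \limsup_{N\to\infty}\ \sup P\{\sqrt N\,Err(\hat\beta)>C\}=0,
\end{equation*}
where the supremum is over those designs, the treatment model parameters, and all outcome distributions satisfying (2.1).

\qquad An error $\delta$ is \textit{unavoidable} in a design if, for every estimator, $P(|\hat\beta-\beta|\ge\delta)\ge1/4$ under some distribution that obeys the treatment model and (2.1), has a binary outcome $Y=\pm1$, and has a constant effect $\beta$.

\qquad In this section, condition on who belongs to the subsample $D=0,d$, and let $N$ be its size. The treatment model is
\begin{equation}
P(D_{di}=1)=1-P(D_{0i}=1)=F(X_i'\theta),\qquad X_i'\theta\in\mathcal B\ \text{ for all }i. \tag{2.2}
\end{equation}
Here $F$ is a known continuous distribution function with a continuous positive density on $\mathcal I\equiv\{t:0<F(t)<1\}$. The `index range' $\mathcal B\subset\mathcal I$ is a compact interval of positive length, which ensures overlap. Call a nonconstant function $(a_0+a_1t)/(b_0+b_1t)$ \textit{fractional-linear}.\bigskip

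\textbf{THEOREM 1.} \textit{Under (2.1) and (2.2), the following are equivalent.}

\textit{(a) For every index range, there are $\kappa>0$ and an estimator that is root-$N$ over all designs with $p\le\kappa N$.}

\textit{(b) $F$ is fractional-linear on $\mathcal I$.}

\textit{Further, suppose $F$ is real-analytic on $\mathcal I$ but not a rational function. Then for every index range and $\kappa>0$, there is $\delta>0$ such that, for all large $N$, the error $\delta$ is unavoidable in some design with $p\le\kappa N$.}\bigskip

\qquad The last claim uses group-specific slopes. To see what happens with dummies alone, call a design \textit{$k$-way} if each $X_i$ consists of zeros and at most $k$ ones. Call it \textit{$T$-sparse} if the units occupy distinct cells of a table, with at most $T$ units in any row or column, and $X$ consists of the row and column dummies. A $T$-sparse design is two-way, and it has $p=2N/T$ when each row and column has exactly $T$ units. The relevant class of $F$ is now
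\begin{equation}
F\text{ is, on }\mathcal I\text{, a fractional-linear function of }t\text{ or of }e^{ct}\text{ for some }c\ne0, \tag{2.3}
\end{equation}
where $c$ is real or purely imaginary, and the coefficients may be complex.\bigskip

\textbf{THEOREM 2.} \textit{Assume (2.1) and (2.2).}

\textit{(i) If $F$ is logistic, then for every $k$ and index range, there are $\kappa>0$ and an estimator that is root-$N$ over all $k$-way designs with $p\le\kappa N$.}

\textit{(ii) If (2.3) fails, then there is $t_0\in\mathcal I$ with the following property. For every $T$ and every index range with $t_0$ in its interior, there is $c_0>0$ such that the error $c_0N^{-1/4}$ is unavoidable in every $T$-sparse design. When $\mathcal I=\mathbb R$, (2.3) fails unless $F$ is logistic.}

\textit{(iii) If $F$ is the standard normal distribution function $\Phi$, $0$ is interior to $\mathcal B$, and $T=o(\log N)$, then for every $\zeta>0$ and all large $N$, the error $N^{-1/4-\zeta}$ is unavoidable in every $T$-sparse design.}\bigskip

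\qquad \textbf{Remark 1.} Since $T$ is arbitrary in (ii), making $p/N$ a smaller constant does not help. For probit, (iii) rules out the $\sqrt N$ rate over two-way designs whenever $p$ may be of larger order than $N/\log N$.\bigskip

\qquad \textbf{Remark 2.} The reason for (ii) is as follows. Let all indices equal $t_0$, and then shift the row effect of one unit by $a$ and its column effect by $b$. That unit has the propensity score $F(t_0+a+b)$, while all other affected units have $F(t_0+a)$ or $F(t_0+b)$. The mean of any function of the treatments is a polynomial in these three numbers. So a mean-zero residual correlated with the unit's treatment exists only if
\begin{equation}
F(t_0+a+b)=Q\{F(t_0+a),F(t_0+b)\}\quad\text{for all small }a,b, \tag{2.4}
\end{equation}
where $Q$ is a ratio of polynomials whose denominator is nonzero at $a=b=0$. Rational addition laws are classical (see Acz\'el 1966), and they lead to (2.3).\bigskip

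\qquad \textbf{Remark 3.} We do not claim that the exponent $1/4$ is sharp, and the constants $\delta$ and $c_0$ can be very small. For rational $F$ of degree two or more, Theorem 1 excludes the $\sqrt N$ rate but leaves consistency open.

\section{Subsample Estimators with Exactly Centered Residuals}

\qquad We now return to the full sample with $J+1$ categories. Let $\pi_{ji}\equiv P(D_i=j)$, and assume overlap: for some $\varepsilon>0$,
\begin{equation}
\pi_{0i}\ge\varepsilon\quad\text{and}\quad\pi_{di}\ge\varepsilon\qquad\text{for all }i. \tag{3.1}
\end{equation}

\subsection{Three Residuals}

\qquad All our estimators have the form
\begin{equation}
\hat\beta\equiv\frac{\sum_iw_iY_i}{\sum_iw_iD_{di}}, \tag{3.2}
\end{equation}
set to zero if the denominator is zero. The residual $w_i$ does not use the outcomes, has mean zero exactly, and vanishes outside the subsample. Hence the effects of the other treatments cannot contaminate $\hat\beta$.

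\qquad \textit{Linear probabilities.} Suppose $\pi_{ji}=X_i'\theta_j$ for $j=0,d$. Let $H$ be the projection matrix on the covariates, and $\hat\pi_{ji}\equiv\sum_lH_{il}D_{jl}$ be the full-sample OLS fitted value. Use
\begin{equation}
w_i\equiv D_{di}\hat\pi_{0i}-D_{0i}\hat\pi_{di}. \tag{3.3}
\end{equation}
For binary $D$, (3.2) is then the usual OLS slope.

\qquad \textit{Linear odds.} Suppose $\pi_{di}/\pi_{0i}=X_i'\theta$. Draw $\rho$ uniformly from $[1/2,1]$, retain each control unit independently with probability $\rho$, and let $\mathcal R$ be the retained set. For a set $A$ of units, let $M^A$ be the OLS residual matrix of the covariates in $A$, padded with zeros to be $N\times N$. With $e_i$ the $i$th unit vector, use
\begin{equation}
w\equiv\sum_iD_{di}M^{\mathcal R\cup\{i\}}e_i. \tag{3.4}
\end{equation}
In words, add one treated unit at a time to the retained controls and regress $Y$ on $X$. The numerator of (3.2) sums the added unit's residual, and the denominator sums one minus its leverage. This modifies the Oaxaca-Blinder estimator, whose connection to linear odds appears in Kline (2011). The random $\rho$ serves to bound the variance in every design.

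\qquad \textit{Log-linear odds.} Suppose $\log(\pi_{di}/\pi_{0i})$ is linear in $(1,X_i')$. With $S\equiv\sum_i(1,X_i')'D_{di}$, use
\begin{equation}
w_i\equiv D_{di}-E(D_{di}|S,\text{ subsample membership of all units}). \tag{3.5}
\end{equation}
By sufficiency, this has no unknown parameter. Conditioning on $S$ is due to Rosenbaum (1984); see Arkhangelsky and Imbens (2022) for panel data. We make no claim on the cost of computing (3.5).\bigskip

\textbf{THEOREM 3.} \textit{Under (2.1) and (3.1), $\hat\beta$ is root-$N$ in each of the following cases:}

\textit{(i) linear probabilities with (3.3), over all designs with $p\le\kappa N$, for any $\kappa<1$;}

\textit{(ii) linear odds with (3.4), over all designs with $p\le\varepsilon N/4$;}

\textit{(iii) log-linear odds with (3.5), over all $k$-way designs with $p\le\kappa N$, for some $\kappa>0$ depending only on $(k,\varepsilon)$.}

\textit{Specifically, $\hat\beta-\sum_i\omega_i\mu_i/\sum_i\omega_i=O_p(N^{-1/2})$ uniformly, where $\omega_i=(1-H_{ii})\pi_{0i}\pi_{di}$ in (i), and $\omega_i=w_iD_{di}\ge0$ in (ii) and (iii).}\bigskip

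\qquad No leverage or eigenvalue condition is needed. The weights in (ii) and (iii) depend on the realized treatments. In (iii), their conditional mean is the conditional variance of $D_{di}$, a finite-sample form of the overlap weight.

\subsection{Ordinal and Multinomial Treatments}

\qquad A model for all $J+1$ categories has more information than (2.2), because the units outside the subsample help estimate the index. For the two models in Lee (2023), this is not enough. Ordered probit with thresholds $\tau_1<\cdots<\tau_J$, and MNL with $\theta_0=0$, are
\begin{equation*}
P(D_i\ge j)=\Phi(X_i'\theta-\tau_j),\qquad\quad\pi_{ji}=\frac{\exp(X_i'\theta_j)}{\sum_{l=0}^J\exp(X_i'\theta_l)}.
\end{equation*}

\textbf{THEOREM 4.} \textit{Let $J\ge1$, and allow the estimator to use all observations.}

\textit{(i) Consider ordered probit in a balanced panel with a fixed number $T$ of periods, where individual $u$ has the index $\alpha_u+\gamma_v$ in period $v$. Let the $\alpha_u$'s range over a given interval of positive length, and fix $(\gamma,\tau)$ such that the $TJ$ numbers $\gamma_v-\tau_j$ are distinct. Then one error $\delta>0$ is unavoidable for every number of individuals, even if $(\gamma,\tau)$ is known.}

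\textit{(ii) Consider MNL with $|X_i'\theta_j|\le B$ for all $i,j$, where $B>0$. For some $\kappa>0$ depending on $(k,J,B)$, (3.2) with (3.5) is root-$N$ over the $k$-way designs with $p\le\kappa N$. However, for every $\kappa>0$ there is $\delta>0$ that is, for all large $N$, unavoidable in some general design with $p\le\kappa N$.}\bigskip

\qquad For ordinal $D$ with many dummies, Theorem 3(iii) offers a substitute for ordered probit: the adjacent-category logit $\log(\pi_{ji}/\pi_{j-1,i})=X_i'\theta-\tau_j$ has log-linear odds for every pair of categories.

\section{Numerical Illustration}

\qquad In a $2\times2$ table with binary treatments, a linear $F$ gives the two diagonals the same expected number of treated units. A logistic $F$ makes `exactly the first diagonal is treated' as likely as `exactly the second diagonal is treated'. Both restrictions hold for all row and column effects, and both break if the propensity score of a single unit is altered.

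\qquad Now take $F(t)=t^2$ on $(0,1)$ and any $T$-sparse design, with all indices equal to $1/4$. Shift the row and column effects of unit $i$ by $(a,b)$, and let $L^{ab}$ be the likelihood ratio of the treatments. This is a polynomial of degree at most $2T$ in each of $a$ and $b$. So its value anywhere, even outside the parameter space, is a linear combination of its values at $(2T+1)^2$ small shifts.

\qquad At $a=b=-1/2$, the other units in the row and column have the index $-1/4$, and their propensity score stays at $1/16$. Unit $i$ has the index $-3/4$, and its score becomes $9/16$. Hence $L^{ab}$ equals $9$ if $D_{di}=1$ and $7/15$ otherwise, so that
\begin{equation*}
D_{di}=(15L^{-1/2,-1/2}-7)/128.
\end{equation*}
A signed mixture of admissible parameter values thus alters one unit's treatment alone. If the mixture is correlated with that unit's untreated outcome, it imitates an effect $\delta$ up to terms of order $\delta^2$. This is the source of the rate $N^{-1/4}$. For probit, a complex solution of $\Phi(z)=\Phi(0)$ plays the role of the index $-1/4$.

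\section{Conclusions}

\qquad With few covariates, any regular parametric treatment model frees the subsample estimator from an outcome model. With proportionally many fixed covariates, few do. Among the single-index models (2.2), the $\sqrt N$ rate is attainable in all designs exactly for fractional-linear $F$. With two-way dummies and support on the real line, it is attainable exactly for logistic $F$. With many dummies, our results therefore favor logit-type or linear treatment models, with the residuals of Section 3, over ordered probit. Limit distributions for these estimators, and a classification of all models for three or more categories, remain open.\bigskip

\begin{center}
{\Large APPENDIX}
\end{center}

\qquad A `mixture with effect $\beta$' is a mixture of sample distributions that obey the model and have $Y=\pm1$ and the constant effect $\beta$. If mixtures with effects $0$ and $\delta$ are within total variation distance $1/2$, then the error $\delta/2$ is unavoidable, because the test $\hat\beta\ge\delta/2$ has error probabilities summing to at least $1/2$. By Pinsker's inequality, a Kullback-Leibler divergence (KL) of at most $1/2$ suffices. Deleting units cannot increase these distances, so an incomplete last group causes no problem. In the designs used for lower bounds, the $X_i$'s are distinct, so unit-specific outcome distributions are functions of $X_i$.\bigskip

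\textbf{Four Lemmas}\medskip

\qquad Let $P_\theta$ be the probability vector of the treatments of a group of $n$ units. Call the group \textit{complete} if these vectors span $\mathbb R^{(J+1)^n}$. Equivalently, no nonzero function of the treatments has mean zero for all $\theta$.\medskip

\textbf{LEMMA 1.} \textit{If the sample consists of copies of a complete group, each with its own parameter, then one $\delta>0$ is unavoidable for every number of copies.}\medskip

\qquad \textit{Proof.} Take a basis $P_{\theta_1},...,P_{\theta_m}$, with average $\bar P$. Draw $\theta$ uniformly from $\theta_1,...,\theta_m$, and let $E(Y_i^j)=\delta1[j=d]$. The probability of the treatments $D$ and the outcomes $y\in\{-1,1\}^n$ is
\begin{equation*}
2^{-n}\bar P(D)\prod_i(1+\delta y_iD_{di})=\sum_l\lambda_\delta(l,y)P_{\theta_l}(D),
\end{equation*}
where the right side is the expansion in the basis. The coefficients sum to one over $(l,y)$, are continuous in $\delta$, and equal $2^{-n}/m$ at $\delta=0$. So they are probabilities for a small $\delta>0$. The right side then describes drawing $(l,y)$, using $\theta_l$, and setting all potential outcomes of unit $i$ to $y_i$, which has effect zero. Independent draws across the groups give identical mixtures with effects $\delta$ and $0$. $\square$\medskip

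\textbf{LEMMA 2.} \textit{Let the treatment probabilities $\pi_0(s),...,\pi_J(s)$ be analytic near $s=0$ and linearly independent over the polynomials. For every $n$, there are distinct $x_1,...,x_n\in(0,1]$ such that the group with $P(D_i=j)=\pi_j(x_ib)$ is complete when $b$ ranges over any small interval around zero.}\medskip

\qquad \textit{Proof.} We need the products $\prod_i\pi_{j_i}(x_ib)$ to be linearly independent functions of $b$. Suppose this holds for $n-1$ units, starting from the empty product. Their span has a basis $g_l(b)=b^{k_l}\{1+O(b)\}$ with distinct integers $k_l\ge0$. As $x\to\infty$,
\begin{equation*}
\pi_j(s)\,x^{k_l}g_l(s/x)\to\pi_j(s)s^{k_l}
\end{equation*}
uniformly for $s$ near zero. The limits are linearly independent by assumption, and linear independence is an open condition. So the functions $\pi_j(xb)g_l(b)$ are linearly independent for a large $x$, which we take as $x_n$. By analyticity they are independent on every small interval. Finally, rescale the $x_i$'s. $\square$\medskip

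\textbf{LEMMA 3.} \textit{If (2.4) holds at every $t_0\in\mathcal I$, then (2.3) holds.}\medskip

\qquad \textit{Proof.} Differentiating (2.4) at $b=0$ shows that, near $t_0$, $F'$ is an analytic function of $F$. Hence $F$ is analytic. For small $b$, the rational function $Q_b(x)\equiv Q\{x,F(t_0+b)\}$ satisfies $Q_b\{F(t)\}=F(t+b)$ for $t$ near $t_0$. So $Q_{-b}\circ Q_b$ is the identity on an interval, and thus everywhere. Degrees multiply under composition, which makes $Q_b$ fractional-linear.

\qquad Two analytic functions with nonzero derivatives have the same Schwarzian derivative $\mathcal SF\equiv(F''/F')'-(F''/F')^2/2$ if and only if one is a fractional-linear function of the other. Therefore $\mathcal SF(t_0+b)=\mathcal SF(t_0)$. Being locally constant, $\mathcal SF$ is a real constant $-c^2/2$ on $\mathcal I$. This is the Schwarzian derivative of $t$ if $c=0$, and of $e^{ct}$ otherwise. $\square$\medskip

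\qquad Next, take a $T$-sparse design under (2.2), with $[t_0-2r,t_0+2r]\subset\mathcal B$ and $\varepsilon\le F\le1-\varepsilon$ on $\mathcal B$. Start from row effects $t_0$ and column effects $0$. Let $L_i^{ab}$ be the likelihood ratio of the treatments when the row effect of unit $i$ is shifted by $a$ and its column effect by $b$.\medskip

\textbf{LEMMA 4.} \textit{Suppose each unit $i$ has a finitely supported signed measure $\nu_i$ on $[-r,r]^2$, of total variation at most $V$ (where $V\ge1$), such that}
\begin{equation}
\Big|\int L_i^{ab}d\nu_i(a,b)-D_{di}\Big|\le\eta\quad\text{\textit{for all values of the treatments.}} \tag{A.1}
\end{equation}
\textit{Then for $0<\delta\le1/(4V)$, there are mixtures with effects $0$ and $\delta$ whose KL is at most $Ne^{CT}(\delta^2\eta^2+\delta^4V^4)$, where $C$ depends only on $\varepsilon$.}\medskip

\qquad \textit{Proof. Step 1: the mixtures.} Independently across units, give unit $i$ the `mark' $m=(a,b)$ with probability $2\delta|\nu_i(m)|$, and otherwise leave it unmarked. Shift each row effect by the $a$ of the first marked unit in that row, if any. Shift each column effect by the $b$ of the first marked unit in that column, if any. All indices stay in $\mathcal B$.

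\qquad In mixture 0, both potential outcomes of unit $i$ have the mean $\mathrm{sign}\{\nu_i(m)\}/2$ if it has the mark $m$, and the mean zero if it is unmarked. In mixture 1, $E(Y_i^0)=0$ and $E(Y_i^d)=\delta$. The effects are $0$ and $\delta$, respectively.

\qquad Call two units adjacent if they share a row or column, with each unit adjacent to itself. Given the marks, the pairs $O_i\equiv(D_{di},Y_i)$ are independent. Each value of $O_i$ has probability at least $\varepsilon/4$, and this probability depends only on the marks of the at most $2T$ units adjacent to $i$.

\qquad Fix a unit $i$ and a set $A$ of other units. Let $q_h(\delta)$ be the conditional probability of $O_i=o$ given $O_A$ in mixture $h=0,1$.

\qquad \textit{Step 2: first-order terms.} At $\delta=0$, both mixtures equal the same product distribution $G$. Their scores in $\delta$ at zero are
\begin{equation*}
s_0=s_*+\sum_lY_l\int L_l^{ab}d\nu_l,\qquad s_1=s_*+\sum_lY_lD_{dl},\qquad s_*\equiv2\sum_l\int(L_l^{ab}-1)d|\nu_l|.
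\end{equation*}
Also, $q_h'(0)=G(O_i=o)\{E_G(s_h|O_A,O_i=o)-E_G(s_h|O_A)\}$. A term of $s_0-s_1$ with $l$ not adjacent to $i$ does not involve $O_i$, and so cancels in this difference. By (A.1),
\begin{equation}
q_0(0)=q_1(0),\qquad|q_0'(0)-q_1'(0)|\le4T\eta. \tag{A.2}
\end{equation}

\qquad \textit{Step 3: the remainder.} Work in either mixture. Changing one mark multiplies the likelihood of $O_A$ by at most $K\equiv(4/\varepsilon)^{2T}$, and the prior odds of being marked are at most $4\delta V$. So, given $O_A$ and all other marks, a unit is marked with probability at most $4\delta VK$.

\qquad Let $W$ be the set of units within three adjacency steps of $i$, so that $|W|\le(2T)^3$. Put $g\equiv4\delta VK(2T)^3$. Given $O_A$, the probability of at least one mark in $W$ is at most $g$, and that of at least two is at most $g^2$.

\qquad Let $f_\emptyset$ be the probability of $O_i=o$ when $W$ is unmarked, and $f_{lm}$ be that when the only mark in $W$ is $m$ at unit $l$. The two coincide unless $l$ is adjacent to $i$. For adjacent $l$, Bayes' rule gives
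\begin{equation*}
P(\text{the only mark in }W\text{ is }m\text{ at }l\,|\,O_A)=P(W\text{ unmarked}\,|\,O_A)\,\frac{2\delta|\nu_l(m)|}{1-2\delta\|\nu_l\|}\,\Lambda_{lm}.
\end{equation*}
Here $\|\nu_l\|$ is the total variation, and $\Lambda_{lm}\le K$ is the likelihood ratio for the units of $A$ adjacent to $l$. Those units are affected only by the marks in $W$, so $\Lambda_{lm}$ does not depend on the other marks. Nor does it depend on $\delta$, because the factors $1+\delta Y D_d$ of mixture 1 cancel in the ratio. Therefore
\begin{equation*}
q_h(\delta)=f_\emptyset+2\delta\sum_{l\text{ adjacent to }i}\ \sum_m|\nu_l(m)|\Lambda_{lm}(f_{lm}-f_\emptyset)+O(g^2),
\end{equation*}
with an absolute constant in $O(\cdot)$. Each $f$ is affine in $\delta$ with slope at most one in absolute value. Hence, uniformly in $i$, $A$, $o$ and $O_A$,
\begin{equation}
q_h(\delta)=q_h(0)+\delta q_h'(0)+O(g^2). \tag{A.3}
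\end{equation}

\qquad \textit{Step 4.} By (A.2) and (A.3), $|q_0(\delta)-q_1(\delta)|\le4T\delta\eta+O(g^2)$, while $q_1(\delta)\ge\varepsilon/4$. Bound each conditional KL by the chi-square divergence, take $A=\{1,...,i-1\}$, and sum over $i$ by the chain rule. $\square$\bigskip

\textbf{Proof for Theorem 1}\medskip

\qquad We use Theorems 2 and 3, whose proofs do not use Theorem 1.

\qquad For the last claim, take $t_0$ interior to $\mathcal B$. Since $F$ is analytic and not rational, $F(t_0+s)$ and $1-F(t_0+s)$ are linearly independent over the polynomials. Form groups of $n\ge4/\kappa$ units as in Lemma 2, each with its own intercept (set at $t_0$) and its own slope. Then $p=2\lceil N/n\rceil\le\kappa N$ for large $N$, and Lemma 1 applies.

\qquad Suppose (b) fails. If (2.3) fails too, apply Theorem 2(ii) to disjoint $T\times T$ tables with $T\ge4/\kappa$, to see that (a) fails. If (2.3) holds, then $F$ is fractional-linear in $e^{ct}$. It is then analytic and not rational, so (a) fails by the last claim.

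\qquad Suppose (b) holds, and append a constant to the covariates. The odds $F/(1-F)$ is an increasing fractional-linear map of $\mathcal I$ onto $(0,\infty)$. A fractional-linear map has a single projective limit at $\pm\infty$, so $\mathcal I\ne\mathbb R$. Thus, for some $\lambda>0$, the odds is
\begin{equation*}
\lambda(t-t_1)\text{ on }(t_1,\infty),\qquad\frac{\lambda}{t_2-t}\text{ on }(-\infty,t_2),\qquad\text{or}\qquad\lambda\frac{t-t_1}{t_2-t}\text{ on }(t_1,t_2).
\end{equation*}
Theorem 3(ii) covers the first case. It covers the second after switching the labels $0$ and $d$ and changing the sign of the estimator.

\qquad In the third case, independently keep each treated unit with probability $\min(1,1/\lambda)$ and each control with probability $\min(1,\lambda)$. With probability tending to one, at least $N\min(\lambda,1/\lambda)/2$ units are kept. Given the kept set, they are independent, with the linear propensity score $(X_i'\theta-t_1)/(t_2-t_1)$ and unchanged outcome distributions given the treatment. Theorem 3(i) applies for small $\kappa$.\bigskip

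\textbf{Proof for Theorem 2}\medskip

\qquad Part (i) is Theorem 3(iii) with two categories.

\qquad For (ii), Lemma 3 gives a point $t_0$ where (2.4) fails. Fix a unit $i$, and consider functions of the treatments in its row and column. We claim that $D_{di}$ lies in the span of $\{L_i^{ab}:|a|,|b|\le r\}$. If not, there is a function $h$ with
\begin{equation*}
E_0(hL_i^{ab})=0\ \text{ for all }|a|,|b|\le r,\qquad E_0(hD_{di})\ne0,
\end{equation*}
where $E_0$ has all indices at $t_0$. Unit $i$ is the only one in both its row and its column. So, under the shift $(a,b)$, the mean of $h$ given $D_{di}=j$ is a polynomial $A_j$ in $F(t_0+a)$ and $F(t_0+b)$, and
\begin{equation*}
F(t_0+a+b)A_1+\{1-F(t_0+a+b)\}A_0=0.
\end{equation*}
At $a=b=0$, $A_1\ne0$, and so $A_0$ has the opposite sign. Then (2.4) holds with $Q=A_0/(A_0-A_1)$, a contradiction.

\qquad Thus (A.1) holds with $\eta=0$. The measure $\nu_i$ can be chosen to depend only on the numbers of units in the row and column of $i$, so one $V$ serves all $T$-sparse designs. Apply Lemma 4 with $\delta$ a small multiple of $N^{-1/4}$.

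\qquad If $\mathcal I=\mathbb R$, then $F$ is not fractional-linear in $t$, since its limits at $\pm\infty$ differ. An imaginary $c$ would make $F$ periodic. For real $c$, which we may take positive, the limits force the fractional-linear map to send $0$ to $0$ and $\infty$ to $1$. So (2.3) gives $F(t)=e^{ct}/(\lambda+e^{ct})$ with $\lambda>0$, which is logistic.

\qquad For (iii), take $t_0=0$. There is a complex $z$ with $\Phi(z)=1/2$ and $\mathrm{Re}\,z\ne0$. Indeed, $\Phi-1/2$ is entire of finite order. If its simple zero at $0$ were the only zero, Hadamard's theorem would give $\Phi(t)-1/2=te^{q(t)}$ for a polynomial $q$, which cannot tend to $1/2$ as $t\to\infty$. On the imaginary axis, $\Phi-1/2$ is a nonzero multiple of $\int_0^ye^{u^2/2}du$, so it has no zero there other than $0$.

\qquad With $\sigma_l\equiv2D_{dl}-1$, and with the products taken over the other units in the row and column of $i$,
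\begin{equation*}
L_i^{ab}=2\Phi\{\sigma_i(a+b)\}\prod_{\text{row}}2\Phi(\sigma_la)\prod_{\text{column}}2\Phi(\sigma_lb).
\end{equation*}
This is entire in $(a,b)$. At $(z,\bar z)$ both products equal one. Hence, with $\psi\equiv2\Phi(2\mathrm{Re}\,z)-1\ne0$,
\begin{equation}
D_{di}=\{L_i^{z\bar z}-(1-\psi)L_i^{00}\}/(2\psi). \tag{A.4}
\end{equation}

\qquad Let $x_0,...,x_m$ be equally spaced from $-r$ to $r$, and let $\lambda_0,...,\lambda_m$ be the Lagrange interpolation weights at $z$. Then
\begin{equation*}
\sum_k|\lambda_k|\le\sum_k\frac{(|z|+r)^m}{(2r/m)^mk!(m-k)!}\le C_0^m,\qquad C_0\equiv e(|z|+r)/r.
\end{equation*}
For $R\ge C_1\equiv2(|z|+r)$, Hermite's contour formula bounds the interpolation error of an entire function at $z$ or $\bar z$ by $2(C_1/R)^{m+1}$ times its maximum modulus on the circle of radius $R$. Interpolate in $a$ and then in $b$. With $K_R\equiv\max_{|u|\le2R}|2\Phi(u)|$,
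\begin{equation*}
\Big|L_i^{z\bar z}-\sum_{k,l}\mathrm{Re}(\lambda_k\bar\lambda_l)L_i^{x_kx_l}\Big|\le4K_R^{2T}(C_0C_1/R)^m;
\end{equation*}
real parts can be taken because all the $L_i$'s shown are real.

\qquad Choose $m=\lceil\zeta\log N/(4\log C_0)\rceil$, and then a constant $R$ with $(C_0C_1/R)^m\le1/N$. Since $T=o(\log N)$, (A.4) gives (A.1) with $V=O(N^{\zeta/2})$ and $\eta\le N^{-1+o(1)}$. For $\delta=2N^{-1/4-\zeta}$, we have $\delta V\to0$, and the bound in Lemma 4 tends to zero.\bigskip

\textbf{Proof for Theorem 3}\medskip

\qquad Write $D_j$ and $\pi_j$ for the $N$-vectors. The constants $c,C>0$ below depend only on $(\varepsilon,\kappa,k)$. In each case we show
\begin{equation}
E(w'a)^2\le C\|a\|^2\ \text{ for all nonrandom }a,\qquad P(w'D_d<cN)\to0\ \text{ uniformly}. \tag{A.5}
\end{equation}
On the subsample, $Y_i=m_i+\mu_iD_{di}+U_i$ with $m_i\equiv E(Y_i^0)$, $|m_i|\le1$ and $|\mu_i|\le2$. Given the treatments and the auxiliary draws, the $U_i$'s are independent with mean zero and variance at most one. Taking $a=e_i$ in (A.5) gives $E(w'U)^2\le E\|w\|^2\le CN$, and taking $a=m$ gives $E(w'm)^2\le CN$. Hence (A.5) implies
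\begin{equation}
\hat\beta=\frac{\sum_iw_iD_{di}\mu_i}{w'D_d}+O_p(N^{-1/2}). \tag{A.6}
\end{equation}
In (ii) and (iii), $w_iD_{di}\ge0$, so (A.6) is the claim.\medskip

\qquad \textit{Case (i).} Let $A\equiv\mathrm{diag}(a)\{H-\mathrm{diag}(H)\}$. As $D_{di}D_{0i}=0$, we have $\sum_ia_iD_{di}\hat\pi_{0i}=D_d'AD_0$. As $H\pi_0=\pi_0$ and $A$ has a zero diagonal, the mean of this is $\sum_ia_i\omega_i$. With $v_j\equiv D_j-\pi_j$, its deviation from the mean is
\begin{equation*}
v_d'A\pi_0+\pi_d'Av_0+v_d'Av_0.
\end{equation*}
We have $(A\pi_0)_i=a_i(1-H_{ii})\pi_{0i}$, so $\|A\pi_0\|\le\|a\|$. Also $\|A'\pi_d\|\le\|a\|$, because $H-\mathrm{diag}(H)$ has operator norm at most one. The last term has second moment at most $2\sum_{i,l}A_{il}^2\le2\|a\|^2$. Therefore
\begin{equation}
E\Big(\sum_ia_iw_iD_{di}-\sum_ia_i\omega_i\Big)^2\le C\|a\|^2. \tag{A.7}
\end{equation}
By symmetry, $\sum_ia_iD_{0i}\hat\pi_{di}$ has the same mean and variance bound, which gives the first part of (A.5). The second follows from (A.7) with $a_i=1$, since $\sum_i\omega_i\ge\varepsilon^2(N-p)$. Finally, combine (A.6) with (A.7) for $a_i=\mu_i-\sum_l\omega_l\mu_l/\sum_l\omega_l$.\medskip

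\qquad \textit{Case (ii).} Condition on $\rho$ for now. Let $R_i\equiv1[i\in\mathcal R]$, $o_i\equiv X_i'\theta\in[\varepsilon,1/\varepsilon]$, and
\begin{equation*}
\xi_i\equiv D_{di}-R_io_i/\rho,\qquad\text{so that}\quad E\xi_i=0,\quad|\xi_i|\le2/\varepsilon,\quad P(R_i=1)\ge\varepsilon/2.
\end{equation*}
Let $\phi_i$ be any function of $(R_l)_{l\ne i}$, and let $\Delta_l\phi_i$ be its change when $R_l$ goes from $0$ to $1$. For $i\ne l$, conditioning on all other units gives
\begin{equation*}
E(\xi_i\phi_i\xi_l\phi_l)=E(\xi_iR_i)E(\xi_lR_l)E(\Delta_l\phi_i\cdot\Delta_i\phi_l).
\end{equation*}
Since $\phi_i$ is independent of unit $i$, and $\Delta_l\phi_i$ is independent of units $i$ and $l$, it follows that
\begin{equation}
E\Big(\sum_i\xi_i\phi_i\Big)^2\le C\,E\Big\{\sum_{i\in\mathcal R}\phi_i^2+\sum_{i,l\in\mathcal R,\ i\ne l}(\Delta_l\phi_i)^2\Big\}. \tag{A.8}
\end{equation}
Note that $M^A$ projects on the vectors supported in $A$ and orthogonal to the covariates. Hence $\Pi_l\equiv M^{\mathcal R}-M^{\mathcal R\setminus\{l\}}$ is a projection of rank at most one.

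\qquad First take $\phi_i=(M^{\mathcal R\cup\{i\}}a)_i$. The vector $o$ is in the span of the covariates, so $\sum_iR_io_i\phi_i=o'M^{\mathcal R}a=0$. Thus $w'a=\sum_iD_{di}\phi_i=\sum_i\xi_i\phi_i$. With $r(A)\equiv\|M^Aa\|^2\le\|a\|^2$, the expression in braces in (A.8) is at most
\begin{equation*}
r(\mathcal R)+\sum_{l\in\mathcal R}\|\Pi_la\|^2=r(\mathcal R)+\sum_{l\in\mathcal R}\{r(\mathcal R)-r(\mathcal R\setminus\{l\})\}.
\end{equation*}
The $R_l$'s are independent with $P(R_l=1)=\rho\pi_{0l}$. Differentiating in $\rho$, as in Russo (1981), shows that the last sum has the mean $\rho\,dE\{r(\mathcal R)\}/d\rho\ge0$. Its average over $\rho\in[1/2,1]$ is at most $2\|a\|^2$. This proves the first part of (A.5).

\qquad Next take $\phi_i=(M^{\mathcal R\cup\{i\}})_{ii}\in[0,1]$, so that $w_iD_{di}=D_{di}\phi_i\ge0$. Then
\begin{equation*}
w'D_d=\sum_i\xi_i\phi_i+\sum_{i\in\mathcal R}o_iM^{\mathcal R}_{ii}/\rho\ \ge\ \sum_i\xi_i\phi_i+\varepsilon(|\mathcal R|-p).
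\end{equation*}
For $i,l\in\mathcal R$, $\Delta_l\phi_i=(\Pi_l)_{ii}$, and $\sum_i(\Pi_l)_{ii}^2\le1$. So (A.8) gives $\sum_i\xi_i\phi_i=O_p(\sqrt N)$. As $|\mathcal R|\ge3\varepsilon N/8$ with probability tending to one and $p\le\varepsilon N/4$, the second part of (A.5) follows.\medskip

\qquad \textit{Case (iii).} Here $E(w'a)^2$ is an expected conditional variance of $a'D_d$, so it is at most $Var(a'D_d)\le\|a\|^2/4$.

\qquad Condition on the subsample, whose size $n$ is at least $\varepsilon N$ with probability tending to one. In it, the $D_{di}$'s are independent with means in $[\varepsilon,1-\varepsilon]$. Let $q_i(s)\equiv E(D_{0i}|S=s)$, so that $w'D_d=\sum_iD_{di}q_i(S)$. Since $S$ includes the number of treated units, $\sum_iq_i(S)$ is the number of controls. This is at least $\varepsilon n/2$ with probability tending to one. For each fixed $s$ with $\sum_iq_i(s)\ge\varepsilon n/2$, Hoeffding's inequality gives
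\begin{equation*}
P\Big\{\sum_iD_{di}q_i(s)<\varepsilon^2n/4\Big\}\le\exp(-\varepsilon^4n/8)\le\exp(-\varepsilon^5N/8).
\end{equation*}
In a $k$-way design, $S$ takes at most $(N+1)\binom{kN+p}{p}\le(N+1)\{e(1+k/\kappa)\}^{\kappa N}$ values. A union bound proves the second part of (A.5) when $\kappa\log\{e(1+k/\kappa)\}<\varepsilon^5/8$.\bigskip

\textbf{Proof for Theorem 4}\medskip

\qquad For (i), by Lemma 1 it suffices that one individual forms a complete group. The mean of a function $h$ of the individual's treatments is a polynomial in the $TJ$ functions $\Phi(\alpha+\gamma_v-\tau_j)$. This polynomial is nonzero when $h\ne0$, because $1,1[D\ge1],...,1[D\ge J]$ is a basis in each period. By analyticity, it remains to show that distinct real translates $\Phi(x+c_l)$ are algebraically independent.

\qquad We use Ostrowski's theorem (see Kolchin 1968). Let $\mathbb K$ be a field of meromorphic functions that contains $\mathbb C$ and is closed under differentiation. If meromorphic functions with derivatives in $\mathbb K$ are algebraically dependent over $\mathbb K$, then some nontrivial linear combination of them with constant coefficients lies in $\mathbb K$.

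\qquad Let $\mathbb K$ be generated over $\mathbb C$ by $x$, $e^{-x^2/2}$ and all $e^{\lambda x}$ with real $\lambda$. It contains each $\Phi'(x+c_l)$. Comparing the dominant terms of the numerator and denominator, every nonzero element of $\mathbb K$ has the form
\begin{equation*}
r(x)e^{-kx^2/2+\lambda x}\{1+O(e^{-\epsilon|x|})\}\quad\text{as }x\to-\infty,
\end{equation*}
with $r$ rational, $k$ an integer, $\lambda$ real and $\epsilon>0$. A nontrivial combination of the translates is a nonzero constant times $\Phi(x+c)\{1+O(e^{-\epsilon|x|})\}$ for some $\epsilon>0$, where $c$ is the largest shift appearing in it. If the combination were in $\mathbb K$, then $\Phi(x)/\Phi'(x)$, which is asymptotic to $1/|x|$, would equal a rational function up to an exponentially small error. Its asymptotic series $\sum_{n\ge0}(-1)^n(2n-1)!!\,|x|^{-2n-1}$ would then be the convergent Laurent series of that function. But this series diverges, which proves (i).

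\qquad For (ii), the first claim is Theorem 3(iii). For the second, the functions $\pi_j(s)=e^{js}/\sum_le^{ls}$ are linearly independent over the polynomials. Form groups of $n\ge2/\kappa$ units as in Lemma 2. Give each group one covariate, equal to $x_i$ in the group and zero elsewhere, with the coefficient $jb$ for category $j$ and $|b|\le B/J$. Then $p=\lceil N/n\rceil\le\kappa N$ for large $N$, and Lemma 1 applies.\bigskip

\begin{center}
{\LARGE REFERENCES}
\end{center}

\qquad Acz\'el, J., 1966, Lectures on functional equations and their applications, Academic Press.

\qquad Angrist, J.D., 1998, Estimating the labor market impact of voluntary military service using social security data on military applicants, Econometrica 66, 249-288.

\qquad Arkhangelsky, D. and G.W. Imbens, 2022, Doubly robust identification for causal panel data models, Econometrics Journal 25, 649-674.

\qquad Bonhomme, S., 2012, Functional differencing, Econometrica 80, 1337-1385.

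\qquad Cattaneo, M.D., M. Jansson and X. Ma, 2019, Two-step estimation and inference with possibly many included covariates, Review of Economic Studies 86, 1095-1122.

\qquad Cattaneo, M.D., M. Jansson and W.K. Newey, 2018, Inference in linear regression models with many covariates and heteroscedasticity, Journal of the American Statistical Association 113, 1350-1361.

\qquad Celentano, M. and M.J. Wainwright, 2023, Challenges of the inconsistency regime: novel debiasing methods for missing data models, arXiv:2309.01362.

\qquad Chamberlain, G., 2010, Binary response models for panel data: identification and information, Econometrica 78, 159-168.

\qquad Davezies, L., X. D'Haultf{\oe}uille and M. Mugnier, 2023, Fixed-effects binary choice models with three or more periods, Quantitative Economics 14, 1105-1132.

\qquad Goldsmith-Pinkham, P., P. Hull and M. Koles\'ar, 2024, Contamination bias in linear regressions, American Economic Review 114, 4015-4051.

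\qquad Kline, P., 2011, Oaxaca-Blinder as a reweighting estimator, American Economic Review (Papers and Proceedings) 101, 532-537.

\qquad Kolchin, E.R., 1968, Algebraic groups and algebraic dependence, American Journal of Mathematics 90, 1151-1164.

\qquad Lee, M.J., 2023, Subsample least squares estimator for heterogeneous effects of multiple treatments with any outcome variable, arXiv preprint.

\qquad Lin, L., F. Su, W. Mou, P. Ding and M.J. Wainwright, 2024, When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators, arXiv:2411.02909.

\qquad Robins, J.M., S.D. Mark and W.K. Newey, 1992, Estimating exposure effects by modelling the expectation of exposure conditional on confounders, Biometrics 48, 479-495.

\qquad Rosenbaum, P.R., 1984, Conditional permutation tests and the propensity score in observational studies, Journal of the American Statistical Association 79, 565-574.

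\qquad Russo, L., 1981, On the critical percolation probabilities, Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 56, 229-237.

\qquad Su, F., W. Mou, P. Ding and M.J. Wainwright, 2023, When is the estimated propensity score better? High-dimensional analysis and bias correction, arXiv:2303.17102.

\qquad Zeng, Z., S. Balakrishnan, Y. Han and E.H. Kennedy, 2024, Causal inference with high-dimensional discrete covariates, arXiv:2405.00118.

\end{document}
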